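\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cell}{\mathcal{C}}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Price of Message Loss in Gossip Learning on Fully Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip learning, each of $N$ nodes holds one record and periodically pushes
a message to a random peer, without learning whether it arrived. Experiments
suggest that message loss slows such protocols by a constant factor. We show that
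for exact learning the slowdown is exponential. Without loss, the optimal
classifier of a simple support vector machine can be found in $O(\log N)$ cycles.
With any constant loss rate $p>0$, every protocol with messages of at most
$(3/2-\varepsilon)\log_2N$ bits needs $N^{\Omega(\varepsilon)}$ cycles, even if
the nodes have identifiers, shared randomness, and unlimited memory and computing
power. The same proof gives polynomial lower bounds for exact majority in pull
gossip and for counting distinct values in lossless push gossip. To our knowledge,
these are the first polynomial lower bounds for computing a single aggregate by
uniform gossip with unrestricted nodes. For a range of shorter messages and of
running times $T$, we also determine the best possible optimization error,
which is $(1+o(1))\,p/(2(1-p)NT)$.
\end{abstract}

\begin{IEEEkeywords}
gossip learning; message loss; lower bounds; exact majority; tensor norms
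\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A peer-to-peer system can learn from the records of its users without collecting
them. In the gossip learning scheme of Orm\'andi, Heged\H{u}s and
Jelasity~\cite{ohj}, each node holds a single record, pushes a model of constant
size to a random peer once per cycle, and folds what it receives into its next
model. Nothing is acknowledged or retransmitted. This makes the scheme robust: in
the reported experiments, dropping half of the messages cost about a factor of two
in time.

That observation concerns particular update and merge rules. It leaves open what
the communication pattern itself permits. On a reliable network, gossip can
approach the optimum exponentially fast. Can any rule do so when messages silently
vanish? The nodes could tag their messages, remember everything, repeat
themselves, and use error-correcting codes. With messages of unlimited length this
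succeeds, since all records can be flooded in $O(\log N)$ cycles. Our goal is to
show that with short messages every such attempt fails.

We make three contributions. (1) For messages of at most
$(3/2-\varepsilon)\log_2N$ bits, which leaves room for an identifier and a payload,
we prove that finding even the \emph{sign} of the optimal model takes more than
$N^{\Omega(\varepsilon)}$ cycles under any constant loss rate. Without loss,
$O(\log N)$ cycles suffice. (2) The proof introduces a norm that grows slowly
under one cycle of any protocol. This norm also yields polynomial lower bounds in
the failure-free pull and push models. (3) For messages somewhat shorter than an
identifier, we determine the optimal convergence rate, including its constant.

The restriction on message length is a real limitation of our results. We do not
prove a polynomial bound for messages of $C\log N$ bits with arbitrary $C$.

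Section~\ref{sec:model} defines the model and Section~\ref{sec:related} reviews
earlier work. Section~\ref{sec:idea} explains the approach informally.
Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} gives the
complementary protocols, and Section~\ref{sec:concl} concludes.

\section{One-Way Gossip}
\label{sec:model}

There are $N$ nodes with identifiers $1,\ldots,N$, and time consists of $T\ge1$
synchronous cycles. In each cycle every node chooses a message of $b$ bits. The
choice may depend arbitrarily on its identifier, its record, the time, all
messages it has received, and private or shared random coins. All parameters are
known to the nodes. A reserved message can stand for silence.

In the \emph{push model}, each message is lost with probability $p$. With
probability $q=1-p$ it is delivered to a uniformly random node, possibly the
sender. These choices are independent. The sender learns neither the recipient
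nor the outcome, and a recipient sees the multiset of messages delivered to it.
This is the communication pattern of~\cite{ohj}, with delay and churn removed. In
the \emph{pull model}, each node instead reads the message of an independent,
uniformly random node, and nothing is lost. In both models node~1 produces the
output after cycle $T$. Replies and persistent links are not available.

A very simple learning problem suffices for our lower bounds. Node $v$ holds the
feature $x_v=1$ and a label $y_v\in\{-1,1\}$. The support vector machine (SVM)
objective with regularization parameter~$1$ is
\[
f(w)=\frac{w^2}{2}+\frac1N\sum_{v=1}^N\max\{0,1-y_vw\}.
\]
Let $Y=\sum_vy_v$. The optimum is $w^\star=Y/N$, and
\begin{equation}
\label{eq:excess}
f(w)-f(w^\star)\ge\tfrac12(w-w^\star)^2,
\end{equation}
with equality for $|w|\le1$. For the squared loss of the Adaline perceptron,
the optimum is the same and equality always holds. The optimal classifier is the
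sign of $Y$, so finding it is the \emph{exact majority} problem.

Throughout, $N\to\infty$ with $p$ and $\varepsilon$ fixed. Implicit constants depend
only on these two numbers. Logarithms are natural unless a base is shown.

\section{Background and Related Work}
\label{sec:related}

We first discuss what is possible with and without loss, then earlier lower bounds,
and finally the tools we borrow.

\paragraph{Reliable Gossip.}
Push-Sum~\cite{kdg} and pairwise averaging~\cite{jmb} converge exponentially fast
by conserving the sum of the local values. Exact quantiles can be computed in
$O(\log N)$ cycles~\cite{hms}. For piecewise linear-quadratic losses, including the
hinge loss, a gossip method with linear convergence is known~\cite{goalpd}. Su and
Vu~\cite{suvu} study frequency statistics in gossip and in well-connected networks.

\paragraph{Gossip with Loss.}
Loss destroys the conserved sum. Gerencs\'er and Hendrickx~\cite{gh} bound the
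resulting error of Push-Sum from above and below. Theirs is the closest question to
ours, but it concerns one algorithm. Running sums restore exactness when nodes
repeatedly use the same links~\cite{hvd}. With uniformly sampled peers, a given link
recurs only about once in $N$ cycles.

\paragraph{Lower Bounds.}
Known general bounds for uniform gossip include $\Omega(N\log N)$ messages for
address-oblivious protocols~\cite{kssv,cp} and $\Omega(\log N)$ cycles for
majority~\cite{clementi}. They reflect the speed at which information spreads.
Stronger limitations are known for restricted nodes, such as finite-state agents
with one-way communication~\cite{aaer} and neutral consensus
dynamics~\cite{neutral}. The usual guarantees for fast two-opinion majority dynamics
in the pull model assume an initial bias of at least about $\sqrt N$~\cite{bcn}.
We show that, with short messages, some polynomial bias is necessary for
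every protocol that runs in polylogarithmic time.

\paragraph{Tools.}
Bounding a norm of the acceptance probability is standard in communication
complexity~\cite{ls}. We decouple senders from receivers by a Gaussian integral of
Hubbard--Stratonovich type, using Wick's formula~\cite{janson}.
Lemma~\ref{lem:sketch} is a discretized form of the low-$M^*$ estimate of convex
geometry~\cite{pt,vershynin}. The proof of Theorem~\ref{thm:sharp} uses likelihood
ratios in the manner of Chapman and Robbins~\cite{cr}.

We also use two standard Gaussian bounds~\cite{blm}. Let $\zeta$ be a standard
complex Gaussian vector, whose real coordinates have variance $1/2$. If $X(\zeta)$
is real and $L$-Lipschitz, then for $t\ge0$,
\begin{equation}
\label{eq:conc}
\begin{split}
\E e^{t(X-\E X)}&\le e^{t^2L^2/4},\\
\Pr(X-\E X\ge t)&\le e^{-t^2/L^2}.
\end{split}
\end{equation}
Moreover, any $n\ge2$ centered Gaussian variables $G_i$ with $\E|G_i|^2\le\sigma^2$
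satisfy $\E\max_i|G_i|=O(\sigma\sqrt{\log n})$.

\section{The Price of Loss: the Basic Idea}
\label{sec:idea}

This section is informal. A node that sends its label $T$ times has about
$qT\pm\sqrt{pqT}$ copies delivered, and it never finds out how many. If the effects
of the copies add up, its weight in the final model has relative variance $p/(qT)$.
The mean squared error is then about $p/(qNT)$. To do better, the network must
recognize copies that have the same source.

If messages are too short to name their source, even an observer who sees every
delivered message cannot do this. Once messages carry identifiers, however, that
observer learns all the labels in $O(\log N)$ cycles. A lower bound must then
exploit the random choice of peers in every cycle. The usual arguments do not apply:
a balanced cut carries $\Omega(N)$ messages per cycle, and after $O(\log N)$ cycles
a single message may depend on all inputs.

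We therefore follow the probability of a given output \emph{backwards} in time. We
keep it written as a linear combination of products, with one factor per node.
Random delivery couples each sender to each receiver only weakly. As a result,
undoing one cycle multiplies the total weight of the combination by only
$\exp(N^{1-\Omega(1)})$. Loss adds a constraint on the factors: one whose phase
depends on the node's label must shrink in absolute value. At time zero this
shrinking is compounded over $N$ nodes and outweighs the total weight.
Hence the output distribution cannot change quickly with $Y$.

\section{Lower Bounds for Arbitrary Protocols}
\label{sec:lower}

We begin with short messages, where we obtain the exact constant. We then turn to
the main result, whose proof is independent of the first.

\subsection{Messages Shorter than an Identifier}

\begin{theorem}
\label{thm:sharp}
Consider the push model with $0<p<1$ and $2^bT^4\log^5N=o(N)$. If the labels are
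independent and uniform, then the output $w$ of any protocol satisfies
\[
\E(w-w^\star)^2\ge(1-o(1))\,\frac{p}{N(p+qT)}.
\]
\end{theorem}

\begin{IEEEproof}
For each cycle, draw a sequence of independent uniform recipients in advance, and
assign them to the delivered messages in sorted order. This does not change the
distribution of the execution. Fix these sequences and all coins.

Let $n_{tz}$ be the number of nodes that send $z$ in cycle $t$, and let $k_{tz}$ be
the number of these messages that arrive. The earlier counts $k$ determine what
every node has received. They therefore determine the messages $m_{vt}(1)$ and
$m_{vt}(-1)$ that node $v$ would send in cycle $t$ under either label.

Put $n_0=\lceil T^3\log^4N\rceil$. Let the transcript $\Pi$ consist of $y_1$, all the
$k_{tz}$, and, for each $(t,z)$, the list of the $n_0$ lowest-numbered senders of $z$
(or all senders, if there are fewer). The output is a function of $\Pi$, and the
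entropy of $\Pi$ is $O(T2^bn_0\log N)=o(N)$.

For fixed $\Pi$, agreement with $y_1$ and with the lists constrains each label
separately. It thus defines a subcube $K$, with some set $U$ of free coordinates.
Writing $\bin(k;n)=\binom nkq^kp^{n-k}$, we have
\[
\Pr(y,\Pi)=2^{-N}\mathbf 1[y\in K]\prod_{t,z}\bin(k_{tz};n_{tz}(y)).
\]
In particular $\Pr(\Pi)\le2^{|U|-N}$. The entropy bound then gives
$\E|U|=(1-o(1))N$.

Call cycle $t$ \emph{active} for $v$ if $m_{vt}(1)\ne m_{vt}(-1)$. Put $\Lambda_v=0$
for $v\notin U$, and otherwise
\[
\Lambda_v=\prod_{t\text{ active for }v}\frac{n-k}{pn},
\]
where $(n,k)=(n_{tz},k_{tz})$ for $z=m_{vt}(y_v)$. Here $n>n_0$, because flipping
$y_v$ leaves the list of $z$ unchanged. Since
$\bin(k;n)\frac{n-k}{pn}=\bin(k;n-1)$, multiplication by $\Lambda_v$ removes $v$
from the senders of its active cycles. So $\Pr(y,\Pi)\Lambda_v$ does not depend on
$y_v$, and $\E[y_v\Lambda_v(Y-y_v-Nw)]=0$. With $Z=\sum_vy_v\Lambda_v$, we obtain
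\begin{equation}
\label{eq:score}
\E[Z(Y-Nw)]=\sum_v\E\Lambda_v.
\end{equation}

For distinct $u,v\in U$, let $\Lambda_{uv}$ be the ratio that removes both nodes. Let
it be zero if either is outside $U$. As above, $\E[y_uy_v\Lambda_{uv}]=0$. If
$\Lambda_u\Lambda_v=0$ then $\Lambda_{uv}=0$, and otherwise
\[
\Lambda_{uv}=\Lambda_u\Lambda_v\prod_t\Big(1-\frac{k}{(n-k)(n-1)}\Big).
\]
The product is over the cycles that are active for both nodes and in which they send
the same message. Its factors lie in $[0,1]$. Therefore
\[
\E Z^2\le\sum_v\E\Lambda_v^2+\sum_{u\ne v}\E(\Lambda_u\Lambda_v-\Lambda_{uv}).
\]

By Hoeffding's inequality, all pairs $(t,z)$ with $n\ge n_0$ satisfy
$|k/n-q|\le1/(T\log N)$, except with probability $O(Ne^{-2T\log^2N})$. As
$\Lambda_v\le p^{-T}$, the exceptional event contributes $o(1)$ to these sums. Outside
it, $\Lambda_v=1+o(1)$ for all $v\in U$, and $k/(n-k)=(1+o(1))q/p$. In each cycle at
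most $n-1$ nodes share the message of $v$. Hence
\[
\E Z^2\le(1+o(1))N(1+Tq/p),
\]
while the right side of~\eqref{eq:score} is $(1-o(1))N$. The theorem follows
from~\eqref{eq:score} and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{Messages that Can Carry an Identifier}

\begin{theorem}[Main result]
\label{thm:main}
Let $0<\varepsilon\le1/2$ and $b\le(3/2-\varepsilon)\log_2N$.

(i) Consider the push model with $0<p<1$, or the pull model. Let $\Delta\ge1$ be an
integer with the parity of $N$, and let $T\Delta\le N^{\varepsilon/15}$. If the
labels are uniform subject to $|Y|=\Delta$, then no protocol outputs the sign of $Y$
with probability above $1/2+o(1)$.

(ii) Consider the push model with $0\le p<1$, or the pull model, and let
$T\le N^{\varepsilon/8}$. Suppose the nodes hold values in $\{0,\ldots,N\}$. There is
an input distribution on which no protocol outputs the number of distinct nonzero
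values with probability above $1/2+o(1)$.
\end{theorem}

The proof takes the rest of this section. Put
\[
\delta=\varepsilon/7\le1/14,\qquad Q=\lfloor N^{3/2-7\delta}\rfloor\ge N,
\]
and regard messages as elements of $\{1,\ldots,Q\}$.

We first describe the factors that loss allows. For $0\le s<\infty$ let
\[
\DD_s=\{0\}\cup\{e^{-a+i\theta}:a\ge0,\ \theta^2\le sa\},
\]
and let $\DD_\infty$ be the closed unit disk. Let $\Omega_s\subset\mathbb C^2$ be the
convex hull of the points $(uc_-,uc_+)$ with $|u|=1$ and $c_\pm\in\DD_s$. It is the
unit ball of a norm $|\cdot|_s$. Since $0,1\in\DD_s$,
\begin{equation}
\label{eq:pairnorm}
\max\{|c_-|,|c_+|\}\le|c|_s\le|c_-|+|c_+|.
\end{equation}

\begin{lemma}
\label{lem:damp}
(a) Products of elements of $\DD_s$ and $\DD_{s'}$ lie in $\DD_{s+s'}$.

(b) If $|u|\le1$ and $0<\rho\le1$, then $e^{u-1}\in\DD_2$ and
$\rho+(1-\rho)u\in\DD_{20/\rho}$.

(c) If $1\le s<\infty$, $|\omega|\le\pi$ and $c\in\Omega_s$, then
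$\frac12|c_-+e^{i\omega}c_+|\le e^{-\omega^2/(64s)}$.
\end{lemma}

\begin{IEEEproof}
Part (a) follows from $(\sqrt{sa}+\sqrt{s'a'})^2\le(s+s')(a+a')$.

The first claim in (b) follows from $(\operatorname{Im}u)^2\le2(1-\Real u)$. For the
second, let $z=\rho+(1-\rho)u$. Then
\[
|z|^2\le1-\rho(1-\rho)|1-u|^2\le1-\rho|1-z|^2.
\]
If $z=e^{-a+i\theta}$ with $|\theta|\le\pi$, then $|1-z|\ge|\theta|/\pi$. Thus
$2a\ge1-|z|^2\ge\rho\theta^2/\pi^2$.

In (c), convexity lets us assume $c_\pm\in\DD_s$. Put $a=\omega^2/(16s)<1$. If one of
the two moduli is at most $e^{-a}$, the left side is at most
$(1+e^{-a})/2\le e^{-a/4}$. Otherwise both phases are at most $|\omega|/4$ in absolute
value. The angle between $c_-$ and $e^{i\omega}c_+$ is then at least $|\omega|/2$, so
the left side is at most $\cos(\omega/4)\le e^{-\omega^2/32}$.
\end{IEEEproof}

A \emph{state} $(y,h,m)$ consists of the labels, the strings $h_v$ of messages received
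so far by the nodes, and a list $m=(m_1,\ldots,m_R)$ of messages in flight. At any
given moment, the lengths of all these strings and of the list will be fixed. The
strings will have length at most $N^{\varepsilon/8}\log N$. For large $N$ there are
therefore at most $\exp(N^\delta)$ possible triples $(v,y_v,h_v)$.

A function of the state is \emph{$s$-elementary} if it has the form
\begin{equation}
\label{eq:elem}
\prod_{v=1}^Nf_v(y_v,h_v)\prod_{u=1}^R\psi(m_u),
\end{equation}
where $|\psi|\le1$ and each pair $f_v(\cdot,h_v)$ lies in $\Omega_s$. Let $\|F\|_s$ be
the least value of $\sum_j|c_j|$ over all representations $F=\sum_jc_jF_j$ with
$s$-elementary $F_j$. This is a norm on a finite-dimensional space, so the triangle
inequality applies to integrals too.

A \emph{statistic} is a real function $\sum_va_v(h_v)+\sum_ua(m_u)$. It may not depend
on the labels. A \emph{cell} is a set on which finitely many integer-valued statistics
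take prescribed values. The next lemma lets us bound the norm of a product by its size
on a cell.

\begin{lemma}
\label{lem:cell}
Let $F$ have the form~\eqref{eq:elem}, but suppose only that
$|f_v(\cdot,h_v)|_s\le e^{a_v(h_v)}$ and $|\psi(z)|\le e^{a(z)}$. If
$J=\sum_va_v(h_v)+\sum_ua(m_u)$ is at most $J^*$ on a cell $\cell$, then
$\|\mathbf 1_\cell F\|_s\le e^{J^*}$.
\end{lemma}

\begin{IEEEproof}
For any statistic $J'$, multiplication by $e^{iJ'}$ preserves elementary functions. By
Fourier inversion, $\mathbf 1_\cell$ is an average of such multipliers. Multiplying by
it thus cannot increase the norm. The function $Fe^{-J}$ is elementary. On $\cell$,
\[
e^J=e^{J^*}e^{-|J-J^*|}=e^{J^*}\,\E e^{i\theta(J-J^*)},
\]
where $\theta$ is a standard Cauchy variable. The claim follows.
\end{IEEEproof}

We will construct our cells with the following lemma.

\begin{lemma}
\label{lem:sketch}
Let $1\le S\le M\le N$, and let $\mathcal W$ be a set of at most $e^S$ vectors in the
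unit ball of a Euclidean space. There is a map $\kappa:\mathcal W\to\mathbb Z^M$, with
entries $O(N^2)$, that has the following property. If $w_j,w'_j\in\mathcal W$ and
$\sum_{j=1}^n\kappa(w_j)=\sum_{j=1}^n\kappa(w'_j)$, then
\[
\Big\|\sum_{j=1}^n(w_j-w'_j)\Big\|=O\big(n\sqrt{S/M}\big).
\]
\end{lemma}

\begin{IEEEproof}
Regard the space as real. Let $K$ be the convex hull of $\pm\mathcal W$, and let
$\gamma_1,\ldots,\gamma_M$ be independent standard Gaussian vectors. Symmetrization and
contraction~\cite{vershynin} give
\begin{multline*}
\E\sup_{u\in K}\Big|\frac1M\sum_{l}|\langle\gamma_l,u\rangle|-\sqrt{2/\pi}\,\|u\|\Big|\\
\le\frac4{\sqrt M}\,\E\sup_{u\in K}|\langle\gamma_1,u\rangle|=O\big(\sqrt{S/M}\big).
\end{multline*}
Fix vectors $\gamma_l$ that meet this bound, and set
$\kappa(w)_l=\lfloor N\langle\gamma_l,w\rangle\rfloor$. The bound implies
$|\langle\gamma_l,w\rangle|=O(M)$, so the entries are $O(N^2)$. If the two sums agree,
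then $u=\frac1{2n}\sum_j(w_j-w'_j)\in K$ has $|\langle\gamma_l,u\rangle|\le1/N$ for all
$l$. Hence $\|u\|=O(\sqrt{S/M})$.
\end{IEEEproof}

For $n\le N$, the sum of the $\kappa(w_j)$ takes only $N^{O(M)}$ values.

\subsection{Undoing a Block of Deliveries}

Consider a random step of the system. Any function of the state after the step has an
expectation, which is a function of the state before it. We say that the step has
\emph{cost} at most $\ell$ if taking this expectation multiplies $\|\cdot\|_s$ by at most
$e^\ell$, for every $s$. The following lemma is the core of the proof.

\begin{lemma}
\label{lem:block}
Let $N^{1-\delta}\le R\le N$, and let $I$ be a set of $r$ nodes, with
$1\le r\le RN^{-\delta}$. Draw a uniformly random injection
$\sigma:I\to\{1,\ldots,R\}$. For each $v\in I$, move $m_{\sigma(v)}$ from the list to the
end of $h_v$. This step has cost $O(N^{1-2\delta}\log N)$.
\end{lemma}

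\begin{IEEEproof}
It suffices to start from an elementary function. For $v\in I$, define
$g_{v,y_v,h_v}\in\mathbb C^Q$ by $g_{v,y_v,h_v}(z)=f_v(y_v,h_vz)$, and abbreviate it to
$g_v$. Its entries have modulus at most one. The expectation to be bounded is
\[
F=\frac{\prod_{v\notin I}f_v}{(R)_r}\sum_\sigma\prod_{v\in I}g_v(m_{\sigma(v)})
\prod_{u\notin\sigma(I)}\psi(m_u),
\]
where $(R)_r=R!/(R-r)!$. Put $M=\lceil N^{1-2\delta}\rceil$, and let $n_z$ be the
multiplicity of $z$ in $m$. We partition the states into $N^{O(M)}$ cells by three
successive refinements, and then bound $F$ on each cell.

\emph{Step 1: frequent messages.} Let $\tau=\lceil N^{2\delta}\rceil$. Sort $m$, and
record the values at ranks $\tau,2\tau,\ldots$. For each recorded value $z$, also record
the numbers of entries that are $<z$ and $\le z$. Any list with these counts has the
same record, so the records define a partition into $N^{O(M)}$ cells. Every $z$ with
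$n_z\ge\tau$ is recorded. Hence
\[
d_z=\frac{N^{-2\delta}}{\max\{\tau,n_z\}}
\]
is constant on a cell. Put $D=\diag(d_z)$ and $P=\sum_z1/d_z$. Then
\begin{equation}
\label{eq:D}
d_z\le N^{-4\delta},\quad n_zd_z\le1,\quad P=O(N^{3/2-3\delta}),
\end{equation}
where the last bound uses $P\le N^{2\delta}(\tau Q+N)$.

\emph{Step 2: the second moment of the receivers.} Let
\[
C_v(h_v)=\frac12\sum_{y=\pm1}g_{v,y,h_v}g_{v,y,h_v}^*,
\]
and $C(h)=\frac1r\sum_{v\in I}C_v(h_v)$. These matrices do not depend on the labels.
They are positive semidefinite, with diagonal entries at most one. So
$D^{-1/2}C_vD^{-1/2}$ has trace, and hence Frobenius norm, at most $P$.

Apply Lemma~\ref{lem:sketch}, with $S=N^\delta$, to the matrices
$D^{-1/2}C_vD^{-1/2}/P$, and refine the cell by the value of the sum of $\kappa$ over
$v\in I$. Let $C^\circ$ be the value of $C(h)$ at some state of a refined cell.
Throughout that cell,
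\begin{equation}
\label{eq:length}
\begin{split}
\|D^{-1/2}(C(h)-C^\circ)D^{-1/2}\|&=O\big(P\sqrt{S/M}\big)\\
&=O(N^{1-3\delta/2}),
\end{split}
\end{equation}
which is at most $R$ for large $N$. Therefore
\begin{equation}
\label{eq:dom}
C(h)\preceq R\,\Gamma,\qquad\text{where }\Gamma=D+C^\circ/R.
\end{equation}
With $e_z$ denoting the standard basis vectors, define
\[
\alpha_g=\sqrt8\,\Gamma^{-1/2}g,\qquad\beta_z=\Gamma^{1/2}e_z/\sqrt8.
\]
For each of our vectors $g$ we then have
\begin{equation}
\label{eq:ab}
\beta_z^*\alpha_g=g(z),\quad\|\alpha_g\|^2\le8P,\quad\|\beta_z\|\le N^{-2\delta}.
\end{equation}

\emph{Step 3: the first moment of the messages.} Apply Lemma~\ref{lem:sketch}, with
$S=\log Q$, to the vectors $N^{2\delta}\psi(z)\beta_z$, and refine once more. Let $\cell$
be a resulting cell, and let $m^\circ$ be the list of one of its states. On $\cell$,
\begin{multline}
\label{eq:first}
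\Big\|\sum_u\psi(m_u)\beta_{m_u}-\sum_u\psi(m^\circ_u)\beta_{m^\circ_u}\Big\|^2\\
=O\Big(\frac{R^2N^{-4\delta}\log N}{M}\Big)=O(M\log N).
\end{multline}

\emph{Step 4: decoupling.} Let $\zeta\in\mathbb C^Q$ be a standard complex Gaussian
vector. For a polynomial $\Phi$, and a function $\Psi$ that is a polynomial times the
exponential of a linear form, the Gaussian moments give
\begin{equation}
\label{eq:wick}
\E[\Phi(\bar\zeta)\Psi(\zeta)]=(\Phi(\partial)\Psi)(0).
\end{equation}
Put $\eta_g=\zeta^*\alpha_g$ and $\xi_z=\beta_z^*\zeta$. In~\eqref{eq:wick}, $\eta_g$ acts
as the derivative in direction $\alpha_g$, which sends $\xi_z$ to $g(z)$. By the product
rule, the sum over $\sigma$ in $F$ equals
\[
\E\Big[\prod_{v\in I}\eta_{g_v}\prod_{u}\big(\psi(m_u)+\xi_{m_u}\big)\Big].
\]
Let $\lambda(\zeta)=\sum_u\overline{\psi(m_u^\circ)}\,\xi_{m_u^\circ}$, a linear form.
We have
$(\partial_\alpha+\lambda(\alpha))(e^{-\lambda}\Psi)=e^{-\lambda}\partial_\alpha\Psi$.
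So we may insert the factor $e^{-\lambda(\zeta)}$ if we also add $\lambda(\alpha_g)$ to
each $\eta_g$. This gives the exact identity
\begin{multline}
\label{eq:decouple}
F=\frac{R^r}{(R)_r}\,\E\Big[e^{-\lambda(\zeta)}\prod_{v\notin I}f_v
\prod_{v\in I}\Big(\tilde f_v+\frac{\eta_{g_v}}R\Big)\\
\times\prod_u\big(\psi(m_u)+\xi_{m_u}\big)\Big],
\end{multline}
where
\[
\tilde f_v(\cdot,h_v)=\frac1R\sum_u\overline{\psi(m^\circ_u)}\,f_v(\cdot,h_vm^\circ_u)
\in\Omega_s.
\]

For each $\zeta$, the integrand in~\eqref{eq:decouple} is a scalar times a product of the
form~\eqref{eq:elem}. By~\eqref{eq:pairnorm}, the factor of $v\in I$ has norm at most
$\exp(\frac1R\sum_{y=\pm1}|\eta_{g_{v,y,h_v}}|)$. From $t\le e^{t-1}$ and $|\psi|\le1$ we
also get
\[
|\psi+\xi|\le\exp\big(\Real(\bar\psi\xi)+|\xi|^2/2\big).
\]
Finally, $R^r/(R)_r\le e^{r^2/R}\le e^M$. Lemma~\ref{lem:cell} now yields
\begin{equation}
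\label{eq:three}
\|\mathbf 1_\cell F\|_s\le e^M\,\E\exp(X_1+X_2+X_3^2/2),
\end{equation}
where
\begin{align*}
X_1&=\max_\cell\frac1R\sum_{v\in I}\sum_{y=\pm1}|\eta_{g_{v,y,h_v}}|,\\
X_2&=\max_\cell\Big|\sum_u\overline{\psi(m_u)}\,\xi_{m_u}-\lambda(\zeta)\Big|,\\
X_3&=\max_\cell\Big(\sum_u|\xi_{m_u}|^2\Big)^{1/2}.
\end{align*}

\emph{Step 5: the Gaussian integral.} Each $X_j$ is a seminorm in $\zeta$. Let $L_j$ be
its Lipschitz constant. To bound the means, replace each $|\eta_g|$ and $|\xi_z|$ by its
maximum over all our vectors $g$ or all $z$. By~\eqref{eq:D} and~\eqref{eq:ab},
\begin{align*}
\E X_1&=O\big(\sqrt{PN^\delta}\big)=O(N^{3/4})=O(M),\\
\E X_2&=O\big(RN^{-2\delta}\sqrt{\log N}\big)=O(M\log N),\\
(\E X_3)^2&=O(RN^{-4\delta}\log N)=O(M).
\end{align*}
By~\eqref{eq:dom}, the $2r$ vectors $\alpha_g$ that occur in $X_1$ at any state of the
cell satisfy $\sum\alpha_g\alpha_g^*\preceq16rR\,\mathrm{Id}$. The Cauchy--Schwarz
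inequality gives $L_1^2\le32r^2/R=O(M)$. By~\eqref{eq:first}, $L_2^2=O(M\log N)$.
Bounding the contribution of $C^\circ$ by its trace, we also have
\begin{align*}
L_3^2&=\tfrac18\max_\cell\big\|\diag(n_z)^{1/2}\,\Gamma\diag(n_z)^{1/2}\big\|\\
&\le\tfrac18\max_\cell\Big(\max_zn_zd_z+\frac1R\sum_zn_zC^\circ_{zz}\Big)\le\tfrac14.
\end{align*}
By~\eqref{eq:conc}, both $\E e^{3X_1}$ and $\E e^{3X_2}$ are $N^{O(M)}$. Furthermore,
\[
\E e^{3X_3^2/2}\le e^{3(\E X_3)^2}\,\E e^{3(X_3-\E X_3)_+^2}\le4e^{3(\E X_3)^2}.
\]
H\"older's inequality bounds~\eqref{eq:three} by $N^{O(M)}$. Summing over the $N^{O(M)}$
cells completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix the coins. In the push model, also fix the number of messages that each node receives
in each cycle. These numbers are independent of the inputs. With probability $1-o(1)$,
none exceeds $\log N$ and, if $p>0$, at most $(1-p/2)N$ messages arrive in each cycle.
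Assume that this is the case. In the pull model all these numbers equal one.

A cycle with $K$ receiving slots now has two parts. First, the $K$ messages in flight are
selected. In the push model they come from a uniformly random $K$-subset of the senders.
In the pull model they are $K=N$ independent draws. Second, they are matched to the slots
by a uniformly random bijection.

\emph{The matching.} Arrange the slots in at most $\log N$ layers, with at most one slot
per node in each layer. Fill the layers in order. When $R\ge N^{1-\delta}$ messages remain,
fill a block of $\lfloor RN^{-\delta}\rfloor$ slots, or the rest of the layer if that is
smaller. There are $O(N^\delta\log N)$ such blocks, and Lemma~\ref{lem:block} applies to
each.

When $R<N^{1-\delta}$, deliver all remaining messages at once. Each of their at most $Q^R$
possible multisets defines a cell. On such a cell, the expectation of an elementary function
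agrees with an average of elementary functions. This last step therefore costs at most
$R\log Q$. The whole matching has cost $O(N^{1-\delta}\log^2N)$.

\emph{The selection.} Take an elementary function. Let $\psi_v$ be the value of $\psi$ on
the message of node $v$, so that $\psi_v$ is a function of $(y_v,h_v)$. Let $\theta$ be
uniform on $[0,2\pi]$. In the push model, put $\rho=1-K/N$. The expected product of $\psi$
over the selected messages is
\[
\frac1{p_K}\,\E_\theta\Big[e^{-iK\theta}\prod_v\big(\rho+(1-\rho)e^{i\theta}\psi_v\big)\Big],
\]
where $p_K=\binom NK(1-\rho)^K\rho^{N-K}\ge1/(N+1)$. In the pull model it is
$(\frac1N\sum_v\psi_v)^N$, which equals
\[
\frac{N!\,e^N}{N^N}\,\E_\theta\Big[e^{-iN\theta}\prod_v\exp(e^{i\theta}\psi_v-1)\Big].
\]
Both prefactors are $O(N)$. By Lemma~\ref{lem:damp}(b), the new factors lie in $\DD_{s_0}$,
where $s_0=40/p$ for lossy push, $s_0=2$ for pull, and $s_0=\infty$ for lossless push. By
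Lemma~\ref{lem:damp}(a), undoing the selection turns an $s$-elementary function into one of
$(s+s_0)$-norm $O(N)$.

The indicator that node~1 gives an output in some fixed set is $0$-elementary. Let $A(y)$
be its expectation at time zero. Undoing all $T$ cycles, we conclude that
\begin{equation}
\label{eq:norm}
\|A\|_{s_0T}\le e^W,\qquad W=c\,TN^{1-\delta}\log^2N,
\end{equation}
for a constant $c\ge1$.

\emph{Part (i).} Let $A(y)$ be the probability of the output $+1$. Let $\bar A(k)$ be its
average over the inputs with $k$ positive labels. Put $G(k)=2^{-N}\binom Nk\bar A(k)$,
extended by zero to all integers. By~\eqref{eq:norm} and Lemma~\ref{lem:damp}(c), for
$|\omega|\le\pi$,
\[
\Big|\sum_kG(k)e^{i\omega k}\Big|\le\exp\Big(W-\frac{N\omega^2}{64s_0T}\Big).
\]
This is at most $e^{-W}$ when $|\omega|\ge\omega_0$, where
\[
\omega_0=\sqrt{128s_0TW/N}=O(TN^{-\varepsilon/14}\log N).
\]

Let $\varphi(t)=(\cos t-\cos2t)/(\pi t^2)$ and $V(j)=\omega_0\varphi(\omega_0j)$. This is the
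de la Vall\'ee Poussin kernel, whose Fourier transform takes values in $[0,1]$ and equals one
on $[-\omega_0,\omega_0]$. Hence $|G-G*V|\le e^{-W}$ everywhere. Since $\varphi'$ is
integrable, $\sum_j|V(j+1)-V(j)|=O(\omega_0)$. Together with $\max G=O(N^{-1/2})$, this gives
\[
|G(k_+)-G(k_-)|=O(\omega_0\Delta N^{-1/2}+e^{-W})
\]
for $k_\pm=(N\pm\Delta)/2$. The binomial weights at $k_+$ and $k_-$ are equal and of order
$N^{-1/2}$. Since $\omega_0\Delta=o(1)$, we obtain $\bar A(k_+)-\bar A(k_-)=o(1)$. The success
probability is thus at most $1/2+o(1)$.

\emph{Part (ii).} Draw uniform labels. Give node $v$ the value $\lceil v/2\rceil$ if $y_v=1$,
and the value $0$ otherwise. If $N$ is odd, give the last node $0$. Let $\chi(y)$ be $1$ if the
number of distinct nonzero values is even, and $-1$ otherwise. Then $\chi$ is a product over
$\lfloor N/2\rfloor$ pairs of nodes, and each factor is a $2\times2$ Hadamard matrix $H$.

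For $|f|,|f'|\le1$ and independent uniform $y,y'$, we have
$|\E[H(y,y')f(y)f'(y')]|\le2^{-1/2}$. Let $A$ be the probability of an even output.
By~\eqref{eq:norm},
\[
|\E[(2A-1)\chi]|\le(2e^W+1)\,2^{-\lfloor N/2\rfloor/2}=o(1),
\]
because $W=o(N)$. So even the parity of the answer is correct with probability at most
$1/2+o(1)$.

All bounds are uniform in the coins and in the numbers of received messages that we fixed.
Averaging over them proves the theorem.\hfill$\blacksquare$

\section{Protocols and Discussion}
\label{sec:upper}

We now show that Theorem~\ref{thm:sharp} is tight, and that the polynomial bound in
Theorem~\ref{thm:main}(i) is caused by loss.

\subsection{An Optimal Protocol under Loss}

Algorithm~\ref{alg:opt} first spreads the labels and then merges models by weighted averaging.
It uses $\gamma=\sqrt{(\log N)/T}$, $T_2=\lceil c'\gamma^{-1}\log N\rceil$ and $T_1=T-T_2$,
where $c'$ is a sufficiently large constant.

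\begin{algorithm}[t]
\caption{Spread, then merge (at node $v$)}
\label{alg:opt}
\begin{algorithmic}[1]
\State send $y_v$ in each of the first $T_1$ cycles
\State $w_v\gets(\text{sum of all labels received})/(qT_1)$
\State clip $w_v$ to $[-q^{-1}\log N,\,q^{-1}\log N]$
\For{$T_2$ cycles}
\State send $w_v$, rounded with step $1/(\sqrt{NT}\log^2N)$
\If{any message arrives}
\State pick one of them, $m$, uniformly at random
\State $w_v\gets(1-\gamma)w_v+\gamma m$
\EndIf
\EndFor
\State \Return $w_v$ clipped to $[-1,1]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $0<p<1$, $\log N=o(T)$ and $T\le N$. Algorithm~\ref{alg:opt} uses
$\frac12\log_2(NT)+O(\log\log N)$ bits per message. For all labels, the output $w$ of every node
satisfies
\[
\E(w-w^\star)^2\le(1+o(1))\,\frac{p}{qNT}.
\]
\end{theorem}

\begin{IEEEproof}
We have $\gamma=o(1)$ and $T_1=(1-o(1))T$. The updates are convex combinations, so the values
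remain $O(\log N)$, which gives the message length. The first clipping changes a value only if
some node receives more than $\log N$ messages in a cycle. This has probability
$N^{-\omega(1)}$, and the final error is always at most two. Rounding changes each value by a
total of $O(\gamma T_2/(\sqrt{NT}\log^2N))=o(1/\sqrt{NT})$. We may therefore ignore both.

Let $\mu$ be the average of the $w_v$, and let $V=\frac1N\sum_v(w_v-\mu)^2$. After the first
phase,
\[
\E(\mu-w^\star)^2=\frac p{qNT_1},\qquad\E V\le\frac1{qT_1}.
\]
In a merging cycle, condition on the number of nodes that receive something. By symmetry they
form a uniformly random set, and their chosen senders are given by a uniformly random injection.
So $\mu$ is a martingale, and its increment has conditional variance at most $2\gamma^2V/N$.

A node receives something with probability $a\ge1-e^{-q}$, and its chosen sender is uniform.
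Measuring deviations from the old mean shows that the new $V$ has conditional expectation at most
$(1-2a\gamma(1-\gamma))V\le(1-a\gamma)V$. The second phase thus adds only $O(\gamma/(NT))$ to
$\E(\mu-w^\star)^2$. At its end, $\E(w_v-\mu)^2\le N\,\E V\le N^{-3}$.
\end{IEEEproof}

For example, let $b=\lfloor\frac34\log_2N\rfloor$, $\log N=o(T)$ and $T\le N^{1/20}$.
By~\eqref{eq:excess} and Theorems~\ref{thm:sharp} and~\ref{thm:upper}, the best worst-case value of
$\E f(w)-f(w^\star)$ over all protocols is
\[
(1+o(1))\,\frac{p}{2(1-p)NT}.
\]
In this range, the time needed for a given accuracy is proportional to $p/(1-p)$. Merely counting
delivered messages would suggest the factor $1/(1-p)$.

\subsection{The Lossless Baseline}

The following is a simple variant of Push-Sum~\cite{kdg}, included for comparison.

\begin{proposition}
In the push model with $p=0$, if $Y\ne0$, the sign of $Y$ can be found with probability $1-o(1)$ in
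$O(\log N)$ cycles, using messages of $O(\log\log N)$ bits.
\end{proposition}

\begin{IEEEproof}
Start with $w_v=y_v$, and let $t=\lceil4\log N\rceil$. In each of $t$ cycles, a node with $w_v\ne0$
gives away a signed power of two between $w_v/3$ and $2w_v/3$. Every node adds what it receives to
its value. The sum $Y$ is conserved. Values remain multiples of $2^{-t}$ bounded by $N$, so exponents
take $O(\log\log N)$ bits. Expanding the square shows that one cycle gives
\[
\E\|w_{\mathrm{new}}\|^2\le\tfrac59\|w\|^2+Y^2/N.
\]
After $t$ cycles, therefore, $\E\|w\|^2\le4Y^2/N$.

Now freeze the values. For $t$ further cycles, each node sends an independent unbiased rounding of its
value to an adjacent signed power of two, or zero if its value is zero. The total received by node~1
has mean $tY/N$ and variance at most $16tY^2/N^2$. By Chebyshev's inequality, its sign is wrong with
probability at most $16/t$.
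\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

We bounded what any update and merge rule can achieve in one-way gossip with short messages. An
arbitrarily small constant loss rate raises the time needed to find the optimal classifier from
logarithmic to polynomial. For shorter messages, weighted averaging attains the optimal error,
including the constant. These limits concern convergence to the optimum of the training objective.
For our learning problem, the statistical accuracy $N^{-1/2}$ is still reached quickly, which is
consistent with the robustness observed in~\cite{ohj}.

The norm bound~\eqref{eq:norm} holds for every protocol, so it applies to other problems too. Any
function with exponentially small correlation, $e^{-\Omega(N)}$, with bounded products over the nodes
is hard for uniform gossip with such messages, even without loss.

Two questions remain open. The first is whether Theorem~\ref{thm:main} extends to messages of
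polylogarithmic length; the threshold $\frac32\log_2N$ comes from~\eqref{eq:length}. The second is
whether the sharp rate of Theorem~\ref{thm:sharp} persists when messages carry identifiers. We
conjecture that both answers are positive.

\end{document}
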